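\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\Ravg}{\mathbf{R}_{\mathrm{avg}}}
\newcommand{\E}{\mathbb{E}}

\title{A Short Regret Analysis for Online Meta-Learning\\ with Task Boundary Detection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An online meta-learner often has to infer from its data when one task ends and the next begins. Sow, Lin, Liang and Zhang showed that a threshold test on the loss suffices for constant expected task-averaged regret when adaptation is contractive. Their proof reduces the meta update to an online convex optimization problem and invokes the logarithmic regret theorem for online gradient descent. We give a proof of three short paragraphs that needs neither the reduction nor the theorem. The meta model is a running mean, so Welford's variance identity, proved by expanding one square, bounds its total error directly. Besides this identity we use only Hoeffding's inequality and the quadratic bound for smooth functions, both of which the original proof also uses. The resulting bound is explicit and stronger: the term $\log T/T$ becomes $1/T$, where $T$ is the number of tasks, and the cost of detection errors gains a factor $1/T$.
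\end{abstract}

\section{Introduction}

Online meta-learning \cite{finn} aims to make each new task in a stream easier to learn by using the tasks that came before. The agent keeps a \emph{meta model}, from which it starts every task, and a \emph{task model}, which it improves while the task lasts. When task boundaries are hidden, it must also decide when to return to the meta model.

Sow, Lin, Liang and Zhang \cite{sow} make this decision by testing the previous task model on the new data. Their main theorem \cite[Theorem 4.5]{sow} bounds the expected regret per task, including the cost of wrong decisions. The proof bounds the regret on a task by the squared distance from the meta model to the task optimum. It then treats these distances as the losses of a second online learning problem, compares them with those of the best fixed initialization, and cites the logarithmic regret of online gradient descent (OGD). This leads to a question: \emph{Is the second regret analysis needed?}

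We show that it is not. The theorem asks for the variance of the task optima only up to a constant factor, and that variance is \emph{exactly} a weighted average of the squared distances, with weights between $1/2$ and $1$ after the first task. This note makes two contributions.

(1) (\textbf{Simpler proof}) We prove the theorem, for the same algorithm and under the same assumptions, from one estimate for a single round and one telescoping identity. No result from online learning is used. Table~\ref{tab:compare} lists what changes.

(2) (\textbf{Stronger bound}) The argument removes the factor $\log T$ and gives explicit constants. The OGD theorem needs a bound on the meta gradients at every task. Our bound involves only the variance of the optima and the starting distance on the first task.

\medskip
\noindent\textbf{Related Work:}
\textbf{Online meta-learning.} Task-averaged regret, and its reduction to a regret problem over initializations, are due to Khodak, Balcan and Talwalkar \cite{khodak1,khodak2}. They analyze the running mean of past optima through logarithmic regret bounds, as does recent work such as \cite{turna}. They also observe that starting from the previous optimum loses only a constant factor \cite{khodak1}.

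\textbf{Unknown task boundaries.} Earlier methods detect switches by Bayesian changepoint analysis \cite{harrison} or by comparing successive losses \cite{caccia}. The closest work is \cite{sow}, whose proof is the only one of this theorem that we know. We retain two of its ideas: combining smoothness with contraction within a task, and controlling the midpoint test by Hoeffding's inequality and a union bound.

\textbf{Identities for the square loss.} The identity we use is classical. It is Welford's recursion for the sample variance \cite{welford}, equivalently Helmert's orthogonal decomposition. In online learning it appears as the Gaussian case of an exact loss formula of Azoury and Warmuth \cite[Theorem 3.4]{azoury}. Zhdanov and Kalnishkan \cite[Theorem 1 and Section 4.1]{zhdanov} prove an analogue for kernel ridge regression and deduce a multiplicative loss bound by bounding its weights, as we do. Our contribution is to observe that this elementary step replaces the whole meta-level analysis of \cite{sow}.

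\begin{table}[t]
\centering
\small
\caption{Ingredients of the two proofs.}
\label{tab:compare}
\begin{tabular}{lll}
\toprule
Part & Proof in \cite{sow} & This note \\
\midrule
Meta update & Regret decomposition and & One expanded square \\
 & the cited OGD regret theorem & \\
Detection & Two tail estimates, total & One tail estimate, \\
 & probability, union bound & union bound \\
Adaptation & Smoothness and contraction & The same \\
\bottomrule
\end{tabular}
\end{table}

\section{Background and Problem Formulation}\label{sec:background}

\textbf{Background.} We use two textbook inequalities. Their proofs are recalled in Appendix~\ref{app:standard}.

\emph{Smooth functions.} If $f:\mathbb{R}^n\to\mathbb{R}$ has an $L$-Lipschitz gradient and $x^*$ minimizes $f$, then
\begin{equation}\label{eq:smooth}
f(x)-f(x^*)\le \tfrac L2\|x-x^*\|^2\qquad\text{for all }x.
\end{equation}

\emph{Hoeffding's inequality \cite{hoeffding}.} Let $\bar X$ be the average of $S$ i.i.d.\ random variables in $[0,M]$ with mean $\mu$. For either fixed sign and every $\epsilon\ge0$,
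\begin{equation}\label{eq:hoeffding}
\mathbb{P}\big(\pm(\bar X-\mu)\ge\epsilon\big)\le\exp(-2S\epsilon^2/M^2).
\end{equation}

\noindent\textbf{Online meta-learning with unknown task boundaries.} Fix a sequence of $T$ tasks. Task $t$ lasts $K_t$ rounds and has a comparator $\phi_t^*\in\mathbb{R}^n$. There are $R=\sum_tK_t$ rounds in all. Round $r$ has data distribution $P_r$, and $P_r\ne P_{r-1}$ exactly when a new task begins.

In round $r$ the agent receives a support set $\mathcal{S}_r$ of $S$ i.i.d.\ samples from $P_r$, independent of earlier rounds, and produces a task model $\phi_r$. If this is step $k$ of task $t$, we also write $\phi_t^k$ for $\phi_r$. The agent then pays $f_t^k(\phi_t^k)$, where $f_t^k$ is the average of the single-sample loss $\ell(\cdot,\xi)$ over a query set. Norms are Euclidean and logarithms are natural.

\section{Algorithm with Task Boundary Detection}\label{sec:algorithm}

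We study the procedure to which the theorem of \cite{sow} applies. Its meta update has access to the comparator of a finished task. The experiments in \cite{sow} use a practical substitute for this update, which is outside the scope of both their theorem and ours.

\medskip
\noindent\textbf{Detection of task switches:} In round $r\ge2$ the agent declares a switch if
\[
\frac1S\sum_{\xi\in\mathcal{S}_r}\ell(\phi_{r-1},\xi)>\tau,
\qquad \tau=\frac{\ell_m+\ell_p}{2},
\]
where $\ell_m$ and $\ell_p$ come from Assumption~\ref{as:gap}. This is the threshold chosen in the original proof.

\medskip
\noindent\textbf{Update of meta and online parameters:} At step $k$ of task $t$ the agent applies an adaptation map $U_t^k$, such as a gradient step on the support set. The map is applied to the meta model in the first round and at each declared switch, and to the previous task model otherwise.

The meta model starts at a given point $\theta_1$. After task $t$ it takes an OGD step \cite{zinkevich} on the loss $\|\theta-\phi_t^*\|^2$:
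\begin{equation}\label{eq:meta}
\theta_{t+1}=\theta_t-2\eta_t(\theta_t-\phi_t^*)
=\frac{(t-1)\theta_t+\phi_t^*}{t},
\qquad\eta_t=\frac1{2t}.
\end{equation}
Thus $\theta_{t+1}$ is the mean of $\phi_1^*,\dots,\phi_t^*$. In \cite{sow}, $\theta_t$ is denoted $\phi_t^0$ and the stepsize is left implicit. The one in \eqref{eq:meta} is that of the logarithmic regret theorem invoked there \cite{hazan}. Appendix~\ref{app:steps} covers the other usual choices.

As long as every decision has been correct, task $t$ starts from $\theta_t$. Our analysis does not depend on how the meta model is updated after a wrong decision.

\section{Theoretical Results}

Performance is measured by the task-averaged regret \cite{khodak1}
\[
\Ravg=\frac1T\sum_{t=1}^T\sum_{k=1}^{K_t}\big(f_t^k(\phi_t^k)-f_t^k(\phi_t^*)\big).
\]
As in \cite{sow}, the comparator $\phi_t^*$ minimizes each of $f_t^1,\dots,f_t^{K_t}$, and four assumptions are made.

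\begin{assumption}\label{as:fixed}
For all $t$ and $k$, $U_t^k(\phi_t^*)=\phi_t^*$.
\end{assumption}

\begin{assumption}\label{as:contract}
There is $\rho\in[0,1)$ such that every $U_t^k$ is $\rho$-Lipschitz.
\end{assumption}

\begin{assumption}\label{as:smooth}
Every $f_t^k$ has an $L$-Lipschitz gradient.
\end{assumption}

These three conditions make the bound on the excess loss decay geometrically within a task, without convexity. The fourth makes a switch visible to the test.

\begin{assumption}\label{as:gap}
The loss $\ell$ takes values in $[0,M]$. There are constants $\ell_m\le\ell_p$ such that, for every $r\ge2$ and almost every realization of $\phi_{r-1}$,
\[
\E_{\xi\sim P_r}\,\ell(\phi_{r-1},\xi)\;
\begin{cases}
\le\ell_m&\text{if }P_r=P_{r-1},\\
\ge\ell_p&\text{if }P_r\ne P_{r-1}.
\end{cases}
\]
\end{assumption}

The corresponding assumption in \cite{sow} concerns all pairs of rounds and implies this one. Write
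\[
\phi^*=\frac1T\sum_{t=1}^T\phi_t^*,\qquad
\sigma_*^2=\frac1T\sum_{t=1}^T\|\phi_t^*-\phi^*\|^2,\qquad
D=\|\theta_1-\phi_1^*\|.
\]

\begin{theorem}\label{thm:main}
Let $c>0$, $S\ge c\log R$ and $a=c(\ell_p-\ell_m)^2/(2M^2)$. Under Assumptions \ref{as:fixed}--\ref{as:gap}, the procedure of Section~\ref{sec:algorithm} satisfies
\begin{equation}\label{eq:main}
\E[\Ravg]\le\frac{L\rho^2}{1-\rho^2}\left(\sigma_*^2+\frac{D^2}{2T}\right)+\frac MT\,R^{2-a}.
\end{equation}
If $c\ge4M^2/(\ell_p-\ell_m)^2$, the last term is at most $M/T$, so the expected regret per task is bounded independently of the task lengths.
\end{theorem}

The proof is in Appendix~\ref{app:proof}. Since $\rho<1$ and $1\le2\log T$ for $T\ge2$, inequality \eqref{eq:main} gives
\[
\E[\Ravg]\le\mathcal{O}\left(\frac{\sigma_*^2+\frac{\log T}{T}}{1-\rho^2}
+R^{-\left(\frac{c(\ell_p-\ell_m)^2}{2M^2}-2\right)}\right),
\]
which is the full statement of \cite[Theorem 4.5]{sow}. (For $T=1$, $\log T$ must be read there as $1+\log T$.) Our implied constant depends only on $L$, $M$ and $D$. The original one depends on $L$, $M$ and the gradient bound in the OGD theorem, which is at least $2D$. Hence no new dependence is introduced.

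The three terms in \eqref{eq:main} account for the spread of the tasks, the initial meta model, and wrong decisions. When $a\ge2$, the last two together are $\mathcal{O}(1/T)$.

\section{Conclusions}

The regret guarantee for online meta-learning with a loss-threshold detector does not require a regret analysis of the meta learner. A classical identity for running means relates the starting errors directly to the variance of the task optima. This shortens the proof, makes it self-contained, and removes the logarithm from the bound.

\newpage
\appendix
\noindent\textbf{\Large Supplementary Material}

\medskip
\noindent$\bullet$ Appendix~\ref{app:standard} recalls the proofs of the two textbook inequalities.

\noindent$\bullet$ Appendix~\ref{app:proof} contains the complete proof of Theorem~\ref{thm:main}.

\noindent$\bullet$ Appendix~\ref{app:steps} gives two variants, which the proof does not use.

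\section{Two Standard Inequalities}\label{app:standard}

For \eqref{eq:smooth}, put $v=x-x^*$. Since $\nabla f(x^*)=0$,
\[
f(x)-f(x^*)=\int_0^1\langle\nabla f(x^*+sv),v\rangle\,ds\le\int_0^1Ls\|v\|^2\,ds=\tfrac L2\|v\|^2.
\]

For \eqref{eq:hoeffding}, let $X$ be one of the variables and $\psi(\lambda)=\log\E e^{\pm\lambda(X-\mu)}$. Then $\psi(0)=\psi'(0)=0$. Also $\psi''(\lambda)$ is the variance of a distribution on $[0,M]$, so it is at most $M^2/4$. Hence $\psi(\lambda)\le\lambda^2M^2/8$, and Markov's inequality bounds the probability by $\exp(S\lambda^2M^2/8-S\lambda\epsilon)$ for $\lambda\ge0$. Take $\lambda=4\epsilon/M^2$.

\section{Proof of Theorem~\ref{thm:main}}\label{app:proof}

Let $d_t=\|\theta_t-\phi_t^*\|$, where $(\theta_t)$ is the deterministic sequence defined by \eqref{eq:meta}.

\medskip
\emph{Detection.} Condition on the rounds before $r\ge2$. This fixes $\phi_{r-1}$, so its $S$ losses on $\mathcal{S}_r$ are i.i.d.\ in $[0,M]$. By Assumption~\ref{as:gap}, their expectation lies on the correct side of $\tau$, at distance at least $\epsilon=(\ell_p-\ell_m)/2$. By \eqref{eq:hoeffding}, the decision in round $r$ is wrong with probability at most $e^{-2S\epsilon^2/M^2}\le R^{-a}$. So the probability that any decision is wrong is at most $R^{1-a}$.

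\medskip
\emph{Adaptation.} If no decision is wrong, $\phi_t^k$ is obtained from $\theta_t$ by $k$ maps that are $\rho$-Lipschitz and fix $\phi_t^*$. Then \eqref{eq:smooth} gives $f_t^k(\phi_t^k)-f_t^k(\phi_t^*)\le\frac L2\rho^{2k}d_t^2$. In every case this difference is at most $M$. Therefore
\begin{equation}\label{eq:rounds}
T\,\E[\Ravg]\le\sum_{t=1}^T\sum_{k=1}^{K_t}\Big(\frac L2\rho^{2k}d_t^2+MR^{1-a}\Big)
\le\frac{L\rho^2}{2(1-\rho^2)}\sum_{t=1}^Td_t^2+MR^{2-a}.
\end{equation}

\emph{Meta update.} The recursion \eqref{eq:meta} commutes with translations, so we may place the origin at $\phi^*=\theta_{T+1}$. Expanding $t\|\theta_{t+1}\|^2=\frac1t\|(t-1)\theta_t+\phi_t^*\|^2$ gives
\begin{equation}\label{eq:identity}
\Big(1-\frac1t\Big)d_t^2=\|\phi_t^*\|^2+(t-1)\|\theta_t\|^2-t\|\theta_{t+1}\|^2.
\end{equation}
Summed over $t=1,\dots,T$, the right side telescopes to $T\sigma_*^2$. Since $d_1=D$ and $1-1/t\ge1/2$ for $t\ge2$, we obtain $\sum_td_t^2\le D^2+2T\sigma_*^2$. Inserting this in \eqref{eq:rounds} and dividing by $T$ proves \eqref{eq:main}. The last claim of the theorem is the case $a\ge2$. \qed

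\section{Further Remarks on Constants and Stepsizes}\label{app:steps}

\textbf{The additive form.} The sum of \eqref{eq:identity} can also be written as
\[
\sum_{t=1}^Td_t^2=T\sigma_*^2+\sum_{t=1}^T\frac{d_t^2}{t}
\le T\sigma_*^2+(1+\log T)\max_td_t^2.
\]
This is the estimate that \cite{sow} takes from the OGD theorem, with the same coefficient $1$ on $T\sigma_*^2$. So the identity recovers that leading constant as well.

\medskip
\noindent\textbf{Other stepsizes.} Inequality \eqref{eq:rounds} holds for any fixed positive stepsizes $\eta_t$. Put $w_t=1/(2\eta_t)$ and keep the origin at $\phi^*$. The same expansion gives
\[
\Big(1-\frac1{w_t}\Big)d_t^2=\|\phi_t^*\|^2+(w_t-1)\|\theta_t\|^2-w_t\|\theta_{t+1}\|^2.
\]
Suppose that, for some fixed $m$, we have $w_t\ge2$ and $w_{t+1}\le w_t+1$ for all $t\ge m$. In the sum over $m\le t\le T$, each $\|\theta_t\|^2$ with $t>m$ has a nonpositive coefficient. Hence
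\[
\sum_{t=m}^Td_t^2\le2T\sigma_*^2+2(w_m-1)\|\theta_m-\phi^*\|^2.
\]
If $\theta_1$ and the comparators lie in a fixed bounded set, the last term and $\sum_{t<m}d_t^2$ are bounded independently of $T$. Then \eqref{eq:main} holds with $D^2$ replaced by a constant depending only on that set and the stepsizes. This covers $\eta_t=b/t$ and $\eta_t=b/(t+1)$ for $b\ge1/2$, $\eta_t=b/\sqrt t$ for $b>0$, and every constant stepsize in $(0,1/4]$.

\end{document}
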